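# The first correction to the stochastic value function in metric measure spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(S,d,m)$ be a compact $RCD(K,\infty)$ space. Let $u^\varepsilon$ and $u$ be the stochastic and deterministic value functions for a Lipschitz initial condition and a potential which is Lipschitz in space and $C^1$ in time. If the Laplacian of the potential is bounded below and that of the initial condition is bounded above, we prove that $u^\varepsilon=u-\frac\varepsilon2\log J+o(\varepsilon)$ in $L^p$ for all $p<\infty$, where $J$ is the Jacobian of the optimal map. Without the Laplacian bounds, the expansion holds in measure along any flow of unique minimisers whose densities have uniformly $\frac13$-Hölder square roots. An example on the circle shows that $\frac13$ cannot be lowered. For the amplitudes carried by these flows, we deduce the WKB approximation for the unitary Schrödinger equation, in Cesàro mean with respect to $1/\hbar$.

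## Introduction

Take a smooth initial condition $g$ and a smooth potential $\mathcal F$ on the torus $\mathbf T^d$, and let $w$ solve
$$\partial_sw=\frac\varepsilon2\Delta w+\frac1\varepsilon\mathcal Fw,\quad 0\le s\le T,\qquad w_0=e^{-g/\varepsilon}.\tag{1}$$
Then $u^\varepsilon=-\varepsilon\log w$ solves $\partial_su^\varepsilon+\frac12|\nabla u^\varepsilon|^2+\mathcal F=\frac\varepsilon2\Delta u^\varepsilon$, and it is the value function of a control problem with noise $\sqrt\varepsilon\,dB$. As $\varepsilon\to0$, it tends to the deterministic value function
$$u_t(y)=\min\Big\{g(\gamma_0)+\int_0^t\Big[\frac12|\dot\gamma_s|^2-\mathcal F_s(\gamma_s)\Big]ds\ :\ \gamma_t=y\Big\}.\tag{2}$$
Fleming ([13], see also [14]) found the next term. Where the minimiser $\gamma$ is unique and nondegenerate, this term is $\frac\varepsilon2\int_0^T\Delta u_s(\gamma_s)ds$. If $J$ is the Jacobian of the map $\Phi\colon\gamma_T\mapsto\gamma_0$, Liouville's formula turns his result into
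$$u^\varepsilon_T=u_T-\frac\varepsilon2\log J+o(\varepsilon).\tag{3}$$

Bessi ([7]) showed that $u^\varepsilon$ is still a stochastic value function on a compact $RCD(K,\infty)$ space, when $g$ is Lipschitz and in the domain of $\Delta$. (His time is $-\varepsilon s$ and his potential is $\mathcal F/\varepsilon^2$.) Since the right hand side of (3) involves only the distance and the measure, one can ask whether (3) survives as well, and whether the hypotheses of [7] on the potential suffice. These hypotheses are

**(F)** $\mathcal F\in C^1([0,T],C(S))$,

**(FF)** $\sup_s Lip(\mathcal F_s)<+\infty$.

We shall see that they do not suffice, even on the circle. We give two ways to complete them, both valid on every compact $RCD(K,\infty)$ space and both sharp in the Hölder scale.

On $RCD(K,\infty)$ spaces, Gigli, Tamanini and Trevisan ([15]) proved that $u^\varepsilon\to u$ when $\mathcal F=0$. On $\mathbf R^d$ the optimal uniform rate is $\varepsilon|\log\varepsilon|$ ([8]; see [17] for almost everywhere rates), so (3) should not be expected in the uniform norm. Closest to our problem is the expansion of the entropic transport cost between two fixed measures, whose first correction is half the difference of their entropies. This was proved in [1] on the line and by Erbar, Maas and Renger ([12]) on $\mathbf R^d$; related results in metric spaces are in [18]. These works expand a cost without potential, while (3) expands a function.

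Fleming's proof needs second derivatives of $u$, which we do not have. We study instead the linear operator
$$A^\varepsilon a=e^{u_T/\varepsilon}w_T,$$
where $w$ solves the equation in (1) with $w_0=ae^{-g/\varepsilon}$. Thus $A^\varepsilon1=e^{(u_T-u^\varepsilon_T)/\varepsilon}$. An estimate of Davies' type shows that $A^\varepsilon$ is a contraction of $L^2(S,m)$. Next, as in [7], we integrate against curves of measures, and we bound $\log A^\varepsilon a$ from below in the mean. The two bounds match, and this forces strong convergence.

Let $\mathcal M$ be the set of the minimisers of (2) with $t=T$ and $y$ arbitrary, and let
$$\Sigma=\{(\gamma_0,\gamma_T):\gamma\in\mathcal M\}.$$
An *optimal flow* is the curve $(\mu_s)_{s\in[0,T]}$ of the time marginals of a probability measure on $\mathcal M$. We set $P_h=e^{h\Delta/2}$. Our first additional hypothesis is the weak form of $\frac12\Delta\mathcal F\ge-C$, a condition used by Li and Yau in [16]:

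**(FFF)** $P_h\mathcal F_s\ge\mathcal F_s-Ch$ for all $h>0$ and $s\in[0,T]$.

In theorems 1, 2 and 4, $(S,d,m)$ is a compact $RCD(K,\infty)$ space, $m$ is a probability measure of full support, $g$ is Lipschitz, and (F) and (FF) hold.

**Theorem 1.** *Let (FFF) hold.*

*1) There are Borel sets $S_0,S_T\subset S$, a Borel bijection $\Phi\colon S_T\to S_0$ and a function $J\ge0$, positive exactly on $S_T$, such that $(\Phi(y),y)\in\Sigma$ and $\Phi_\sharp(Jm)=m|_{S_0}$. Every finite measure on $\Sigma$ with absolutely continuous marginals is concentrated on $\{(\Phi(y),y):y\in S_T\}$.*

*2) For all $a\in L^2$ and $1\le p<2$,*
$$A^\varepsilon a\to\sqrt J\;a\circ\Phi\quad\text{in }L^p\text{ as }\varepsilon\searrow0,$$
*the limit being zero outside $S_T$. The convergence is in $L^2$ if $a$ vanishes outside $S_0$.*

*3) If moreover $P_hg\le g+Ch$ for all $h>0$, then $J$ is essentially bounded away from zero and*
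$$\frac{u^\varepsilon_T-u_T}{\varepsilon}\to-\frac12\log J\quad\text{in }L^p\text{ for all }p<\infty.$$

When the potential is only Lipschitz, the answer depends on the regularity of the optimal flow.

**Theorem 2.** *Let $\mu_s=\rho_sm$ be an optimal flow such that $\sqrt{\rho_s}$ is $\frac13$-Hölder, uniformly in $s$.*

*1) Then $A^\varepsilon\sqrt{\rho_0}\to\sqrt{\rho_T}$ in $L^2$.*

*2) Suppose also that, for $\mu_T$ a. e. $y$, all the minimisers ending at $y$ start from the same point $\Phi(y)$. Then $(u^\varepsilon_T-u_T)/\varepsilon\to-\frac12\log J$ in $\mu_T$-measure, where $J=\rho_T/\rho_0\circ\Phi$.*

**Theorem 3.** *Let $S=\mathbf R/2\pi\mathbf Z$ with normalised Lebesgue measure, $T=1$ and $g=0$. There is a potential satisfying (F) and (FF) with the following properties.*

*1) Each point is the endpoint of exactly one minimiser, and $\Phi=id$, $J=1$. The optimal flow with $\mu_1=m$ has a density $\rho$ which is continuous and positive on $[0,1]\times S$.*

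*2) The quotient $(u_1^\varepsilon-u_1)/\varepsilon$ tends in measure to $0$ along one sequence $\varepsilon\to0$, and to $+\infty$ along another.*

*3) Either of the following can be arranged: (a) $\sqrt{\rho_s}$ is bounded in $C^\alpha$ for every $\alpha<\frac13$; (b) $\mathcal F_s$ is bounded in $C^{1,\alpha}$ for every $\alpha<1$.*

In this example the viscosity keeps dissipating the $L^2$ norm of the amplitude as $\varepsilon\to0$. Theorems 2 and 3 are thus analogous to the two halves of Onsager's conjecture (see [9]). We do not know of earlier versions of them, even on the torus.

Lastly, we let the viscosity be imaginary.

**Theorem 4.** *Let $a,b\in L^2$ be real, with $\|a\|=\|b\|$. Let $\psi^\hbar$ solve*
$$i\hbar\,\partial_s\psi=-\frac{\hbar^2}2\Delta\psi+\mathcal F\psi,\qquad\psi_0=ae^{ig/\hbar}.$$
*Then $A^\varepsilon a\to b$ in $L^2$ as $\varepsilon\searrow0$ if and only if*
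$$\lim_{R\to+\infty}\frac1R\int_0^R\big\|\psi_T^{1/k}-b\,e^{iku_T}\big\|^2dk=0.\tag{4}$$
*In particular, (4) holds in the setting of theorem 1 when $a$ vanishes outside $S_0$ and $b=\sqrt J\,a\circ\Phi$. It holds in the setting of theorem 2 when $a=\sqrt{\rho_0}$ and $b=\sqrt{\rho_T}$.*

Formula (4) describes the wave function itself, phase included; results on rough potentials in $\mathbf R^d$ such as [3] describe its Wigner measure. We do not know whether the mean in (4) can be removed.

Section 1 collects the facts we need on $RCD(K,\infty)$ spaces and on $u$. Sections 2 and 3 contain the upper and the lower bound on $A^\varepsilon$. Theorems 1, 2, 3 and 4 are proved in sections 4, 5, 6 and 7 respectively.

## §1. Preliminaries and notation

We may suppose that $K=-\kappa$ with $\kappa\ge0$. We denote by $\mathcal E$ twice Cheeger's energy, by $\Gamma$ its carré du champ and by $\Delta$ its generator. The norm and the inner product of $L^2(S,m)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We call $\mathcal B$ the set of the bounded Borel functions on $S$ with positive infimum. Constants $C$ may change from line to line, but they do not depend on $\varepsilon\in(0,1]$.

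The following facts are in [4], [5] and [6].

• The space $S$ is geodesic. If $f$ is Lipschitz, then $m$ a. e.
$$\Gamma(f,f)^{1/2}(y)\le|\nabla^-f|(y):=\limsup_{x\to y}\frac{(f(y)-f(x))^+}{d(x,y)}.\tag{1.1}$$

• A Brownian motion $B$ with continuous paths starts from every point, and it is reversible with respect to $m$. We call $p_h(x,\cdot)$ its transition probability and use it to define $P_hf$ everywhere. We have
$$W_2(p_h(x,\cdot),p_h(y,\cdot))\le e^{\kappa h/2}d(x,y).\tag{1.2}$$

• Wang's log-Harnack inequality ([21], [6]) holds: for $f\in\mathcal B$ and $x,y\in S$,
$$P_h(\log f)(x)\le\log P_hf(y)+e^{\kappa h}\frac{d^2(x,y)}{2h}.\tag{1.3}$$

• If $f$ is Lipschitz, then everywhere on $S$
$$P_h(f^2)-(P_hf)^2\le he^{\kappa h}P_h\Gamma(f,f).\tag{1.4}$$

• Let $Ent(\rho m)=\int\rho\log\rho\,dm$, and $Ent(\mu)=+\infty$ if $\mu$ is not absolutely continuous. Then $Ent(P_h\mu)$ is nonincreasing in $h$. If $\mu=\rho m$ with $\rho$ bounded,
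$$Ent(\mu)-Ent(P_h\mu)=\frac12\int_0^hdr\int_S\frac{\Gamma(P_r\rho,P_r\rho)}{P_r\rho}dm.\tag{1.5}$$

We shall also use the variational formula
$$Ent(\mu)=\sup\Big\{\int_S\log f\,d\mu\ :\ f\in\mathcal B,\ \int_Sf\,dm\le1\Big\}\tag{1.6}$$
and the weak lower semicontinuity of the entropy. The latter implies that $Ent(P_h\mu)\to Ent(\mu)$ as $h\to0$.

**Lemma 1.1.** *The function $u$ is Lipschitz on $[0,T]\times S$, and*
$$\partial_su+\frac12\Gamma(u_s,u_s)+\mathcal F\le0\quad\text{a. e.}\tag{1.7}$$
*The curves of $\mathcal M$ are uniformly Lipschitz, $\mathcal M$ and $\Sigma$ are compact, and for $\gamma\in\mathcal M$ and $r<t$*
$$u_t(\gamma_t)-u_r(\gamma_r)=\int_r^t\Big[\frac12|\dot\gamma_s|^2-\mathcal F_s(\gamma_s)\Big]ds.\tag{1.8}$$

**Proof.** Minimisers exist by the direct method, and (1.8) is the dynamic programming principle. We set $\mathcal F_s=\mathcal F_T$ for $s>T$.

Since $g$ is Lipschitz, $|u_h-g|\le Ch$. Now $u_{s+h}$ is the value at time $s$ for the initial condition $u_h$ and the potential $\mathcal F_{\cdot+h}$, so (F) gives $|u_{s+h}-u_s|\le Ch$. Joining $x$ to $y$ by a geodesic, we get
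$$u_{s+h}(y)\le u_s(x)+\frac{d^2(x,y)}{2h}-h\mathcal F_s(y)+Ch(h+d(x,y)).$$
The choice $h=d(x,y)$ shows that $u$ is Lipschitz.

Suppose that $\partial_su$ exists at $(s,y)$, and set $q=-\partial_su_s(y)-\mathcal F_s(y)$. The choice $x=y$ shows that $q\ge0$. The choice $h=d(x,y)/\lambda$ shows that $|\nabla^-u_s|(y)\le\frac\lambda2+\frac q\lambda$. Minimising in $\lambda>0$ and using (1.1), we get (1.7).

By (1.8), $\int_r^t|\dot\gamma|^2\le C\int_r^t(1+|\dot\gamma|)$ for all $r<t$. Hence $|\dot\gamma|\le C$, and compactness follows from Ascoli's theorem and the lower semicontinuity of the action. ∎

## §2. The amplitude operator

In this section we allow $\varepsilon$ to be complex, with $\operatorname{Re}\varepsilon\ge0$ and $\varepsilon\ne0$. The propagator of the equation in (1) from time $r$ to time $t$ is
$$W^\varepsilon_{r,t}=\sum_{n\ge0}\varepsilon^{-n}\int_{r<s_1<\dots<s_n<t}P_{\varepsilon(t-s_n)}\mathcal F_{s_n}P_{\varepsilon(s_n-s_{n-1})}\cdots\mathcal F_{s_1}P_{\varepsilon(s_1-r)}\,ds,$$
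where $P$ at complex times is defined by the spectral theorem. The series converges locally uniformly in $\varepsilon$. Thus, for $f\in L^2$, the map $\varepsilon\mapsto W^\varepsilon_{r,t}f$ is continuous, and holomorphic where $\operatorname{Re}\varepsilon>0$. By (F), initial conditions in $\mathcal D(\Delta)$ give solutions in $C^1(L^2)\cap C(\mathcal D(\Delta))$; see [19], theorem 6.1.5, or [7], lemma 2.1.

For $\varepsilon>0$ and $f\in\mathcal B$, we use the everywhere defined versions of $W^\varepsilon_{r,t}f$ and of the adjoint given by the Feynman-Kac formula:
$$\begin{aligned}W^\varepsilon_{r,t}f(y)&=E^y\Big[e^{\frac1\varepsilon\int_r^t\mathcal F_s(B_{\varepsilon(t-s)})ds}f(B_{\varepsilon(t-r)})\Big],\\ (W^{\varepsilon}_{r,t})^*f(x)&=E^x\Big[e^{\frac1\varepsilon\int_r^t\mathcal F_s(B_{\varepsilon(s-r)})ds}f(B_{\varepsilon(t-r)})\Big].\end{aligned}\tag{2.1}$$
Both operators map $\mathcal B$ into itself. We set
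$$A^\varepsilon_{r,t}=e^{u_t/\varepsilon}\,W^\varepsilon_{r,t}\,e^{-u_r/\varepsilon}.$$
Then $A^\varepsilon=A^\varepsilon_{0,T}$, and $A^\varepsilon_{r,t}=A^\varepsilon_{c,t}A^\varepsilon_{r,c}$ for $r<c<t$.

The next lemma is a form of Davies' weighted estimate ([11]).

**Lemma 2.1.** *The operator $A^\varepsilon_{r,t}$ is a contraction of $L^2$. It is an isometry if $\operatorname{Re}\varepsilon=0$.*

**Proof.** Let $\xi=\operatorname{Re}(1/\varepsilon)$, so that $\operatorname{Re}\varepsilon=\xi|\varepsilon|^2$. By density, it suffices to consider $w_s=W^\varepsilon_{r,s}f$ with $f\in\mathcal D(\Delta)$. The function $N(s)=\int e^{2\xi u_s}|w_s|^2dm$ is then Lipschitz. In the formula below, the equality is an integration by parts; the inequality uses (1.7) and Cauchy-Schwarz.
$$\begin{aligned}N'(s)&=\xi\int_Se^{2\xi u}\Big[2(\partial_su+\mathcal F)|w|^2-|\varepsilon|^2\Gamma(w,\bar w)-2\operatorname{Re}\big(\varepsilon\bar w\,\Gamma(u,w)\big)\Big]dm\\&\le-\xi\int_Se^{2\xi u}\Big[|w|\,\Gamma(u,u)^{1/2}-|\varepsilon|\,\Gamma(w,\bar w)^{1/2}\Big]^2dm.\end{aligned}$$
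Thus $N$ is nonincreasing, and it is constant if $\xi=0$. ∎

Expanding the squares, we deduce that, if $\|a\|=\|b\|$,
$$\max\big\{\|A^\varepsilon a-b\|^2,\ \|(A^{\varepsilon})^*b-a\|^2\big\}\le2\big(\|a\|^2-\operatorname{Re}\langle A^\varepsilon a,b\rangle\big).\tag{2.2}$$

From here to the end of section 6, $\varepsilon$ is real and $0<\varepsilon\le1$. By (2.1), $A^\varepsilon$ then has a positive kernel.

**Lemma 2.2.** *Let $a,b\in L^2$ be nonnegative, and let $\sigma^\varepsilon$ be the measure on $S\times S$ defined by*
$$\int\chi(x)\eta(y)\,d\sigma^\varepsilon(x,y)=\langle A^\varepsilon(\chi a),\eta b\rangle.$$
*Then every weak limit point $\sigma$ of $\sigma^\varepsilon$ as $\varepsilon\to0$ is concentrated on $\Sigma$. Its marginals are absolutely continuous with respect to $am$ and $bm$ respectively.*

**Proof.** The marginals of $\sigma^\varepsilon$ have densities $a\,(A^\varepsilon)^*b$ and $b\,A^\varepsilon a$. Since $(A^\varepsilon)^*b$ and $A^\varepsilon a$ are bounded in $L^2$, the last assertion follows by weak compactness.

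Let $(x_0,y_0)\notin\Sigma$. We take a closed ball $V$ centred at $x_0$ such that $V\times\{y_0\}$ misses $\Sigma$. Let $\tilde u$ and $\tilde A^\varepsilon$ correspond to the initial condition $g+d(\cdot,V)$. We have $\tilde u_T(y_0)>u_T(y_0)$; otherwise, a minimiser for $\tilde u_T(y_0)$ would belong to $\mathcal M$ and start in $V$. Hence $\tilde u_T\ge u_T+\delta$ on a neighbourhood $V'$ of $y_0$, for some $\delta>0$. Since
$$A^\varepsilon(1_Va)=e^{(u_T-\tilde u_T)/\varepsilon}\tilde A^\varepsilon(1_Va),$$
lemma 2.1 gives $\sigma^\varepsilon(V\times V')\le e^{-\delta/\varepsilon}\|a\|\,\|b\|$. Thus $(x_0,y_0)$ is not in the support of $\sigma$. ∎

## §3. The entropy inequality

We now bound $A^\varepsilon$ from below. The idea of regularising an optimal flow by the heat semigroup comes from [12]; when $\mathcal F=0$, proposition 3.3 is essentially a dual form of the upper bound proved there. Here the regularisation time goes up and down with slope $\pm\varepsilon$, so that only (1.2) and (1.3) are needed. The way we combine these two inequalities is known as shifted composition ([2]).

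**Lemma 3.1.** *Let $\gamma\colon[r,t]\to S$ be Lipschitz, let $f\in\mathcal B$ and let $h=\varepsilon(t-r)$. Then*
$$\log W^\varepsilon_{r,t}f(\gamma_t)\ge P_h(\log f)(\gamma_r)-\frac1\varepsilon\int_r^t\Big[\frac{e^{\kappa h}}2|\dot\gamma_s|^2-P_{\varepsilon(t-s)}\mathcal F_s(\gamma_s)\Big]ds,\tag{3.1}$$
$$\log(W^\varepsilon_{r,t})^*f(\gamma_r)\ge P_h(\log f)(\gamma_t)-\frac1\varepsilon\int_r^t\Big[\frac{e^{\kappa h}}2|\dot\gamma_s|^2-P_{\varepsilon(s-r)}\mathcal F_s(\gamma_s)\Big]ds.\tag{3.2}$$

**Proof.** Let $\delta=(t-r)/n$, $s_j=r+j\delta$, $x_j=\gamma_{s_j}$ and $h_j=\varepsilon(t-s_j)$. We define
$$f_0=f,\qquad f_{j+1}=e^{\delta\mathcal F_{s_{j+1}}/\varepsilon}P_{\varepsilon\delta}f_j.$$
We write (1.3) for $f_j$ and the time $\varepsilon\delta$, and integrate it against an optimal coupling of $p_{h_{j+1}}(x_j,\cdot)$ and $p_{h_{j+1}}(x_{j+1},\cdot)$. By (1.2), this gives
$$P_{h_j}(\log f_j)(x_j)\le P_{h_{j+1}}(\log f_{j+1})(x_{j+1})-\frac\delta\varepsilon P_{h_{j+1}}\mathcal F_{s_{j+1}}(x_{j+1})+e^{\kappa h}\frac{d^2(x_j,x_{j+1})}{2\varepsilon\delta}.$$
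We sum over $j$ and use $\sum d^2(x_j,x_{j+1})/\delta\le\int_r^t|\dot\gamma|^2$. By the Markov property, $f_n$ is the first expectation in (2.1) with the integral replaced by a Riemann sum. Hence $f_n\to W^\varepsilon_{r,t}f$ everywhere. Since $P_h\mathcal F_s(x)$ is continuous in $(h,s,x)$, we get (3.1) as $n\to\infty$. Reversing time gives (3.2). ∎

For the rest of this section $\mu_s$ is an optimal flow, induced by a probability measure $\pi$ on $\mathcal M$. We set
$$H(s)=Ent(\mu_s),\qquad R_s(h)=\max_{0\le h'\le h}\int_S(\mathcal F_s-P_{h'}\mathcal F_s)\,d\mu_s.$$
The function $H$ is lower semicontinuous.

**Lemma 3.2.** *Let $r<t$, $c=\frac{r+t}2$ and $h=\varepsilon\frac{t-r}2$. If $H(r)<+\infty$ and $f\in\mathcal B$, then*
$$\int_S\log A^\varepsilon_{r,t}f\,d\mu_t\ge\int_S\log f\,d\mu_r+Ent(P_h\mu_c)-H(r)-C(t-r)^2-\frac1\varepsilon\int_r^tR_s(h)ds.\tag{3.3}$$

**Proof.** Let $w_s=W^\varepsilon_{r,s}(fe^{-u_r/\varepsilon})$. We take $\psi\in\mathcal B$ with $\int\psi\,dm\le1$ and set $v=(W^\varepsilon_{r,c})^*(\psi/w_c)$. Then $\int w_rv\,dm=\int\psi\,dm\le1$, so (1.6) gives
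$$H(r)\ge\int_S\log w_r\,d\mu_r+\int_S\log v\,d\mu_r.$$
Next, we integrate against $\pi$ formula (3.2) on $[r,c]$ and formula (3.1) on $[c,t]$:
$$\int_S\log v\,d\mu_r\ge\int_S(\log\psi-\log w_c)\,dP_h\mu_c-L_1,$$
$$\int_S\log w_t\,d\mu_t\ge\int_S\log w_c\,dP_h\mu_c-L_2.$$
Here $L_1$ and $L_2$ are the $\pi$-averages of the action terms in (3.2) and (3.1). Adding the three inequalities, we see that $v$ and $w_c$ cancel:
$$\int_S\log w_t\,d\mu_t\ge\int_S\log w_r\,d\mu_r+\int_S\log\psi\,dP_h\mu_c-H(r)-L_1-L_2.$$
By lemma 1.1 the speeds are bounded, and $e^{\kappa h}-1\le C\varepsilon(t-r)$. Hence (1.8) yields
$$L_1+L_2\le\frac1\varepsilon\Big[\int_Su_t\,d\mu_t-\int_Su_r\,d\mu_r\Big]+C(t-r)^2+\frac1\varepsilon\int_r^tR_s(h)ds.$$
We substitute this above and take the supremum over $\psi$, using (1.6) again. ∎

For $\tau=2^{-n}T$ with $n\ge1$, we define the error
$$\mathcal R(\varepsilon,\tau)=\sum_{0<j<2T/\tau}\Big[Ent(\mu_{j\tau/2})-Ent(P_{\varepsilon\tau}\mu_{j\tau/2})\Big]+\frac1\varepsilon\int_0^TR_s(\varepsilon\tau)ds.\tag{3.4}$$
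All its terms are nonnegative.

**Proposition 3.3.** *Let $\mu_0$ and $\mu_T$ have bounded densities $\rho_0$ and $\rho_T$, and let $H$ be finite at the dyadic multiples of $T$. For any choice of $\tau=\tau(\varepsilon)$ as above which tends to $0$ with $\varepsilon$,*
$$\liminf_{\varepsilon\to0}\,\langle A^\varepsilon\sqrt{\rho_0},\sqrt{\rho_T}\rangle\ge\exp\Big(-\limsup_{\varepsilon\to0}\mathcal R(\varepsilon,\tau(\varepsilon))\Big).\tag{3.5}$$

**Proof.** We iterate (3.3) along each of the two partitions
$$0,\,2\tau,\,4\tau,\dots,\,T\qquad\text{and}\qquad0,\,\tau,\,3\tau,\dots,\,T-\tau,\,T.$$
On each interval we have $h\le\varepsilon\tau$. Hence, for either partition,
$$\int_S\log A^\varepsilon f\,d\mu_T\ge\int_S\log f\,d\mu_0+\sum\big[H(\text{midpoint})-H(\text{left endpoint})\big]-C\tau-\mathcal R(\varepsilon,\tau).$$
The interior nodes of each partition are midpoints of the other. Thus, when we average the two inequalities, almost all the entropies cancel:
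$$\int_S\log A^\varepsilon f\,d\mu_T\ge\int_S\log f\,d\mu_0-H(0)+\frac{H(\tau/2)+H(T-\tau/2)}2-C\tau-\mathcal R(\varepsilon,\tau).$$
We take $f=\sqrt{\rho_0}+\delta$, so that $\int\log f\,d\mu_0\ge\frac12H(0)$. The first inequality below is Jensen's; the second follows from the last formula and the lower semicontinuity of $H$.
$$\log\langle A^\varepsilon f,\sqrt{\rho_T}\rangle\ge\int_S\log A^\varepsilon f\,d\mu_T-\frac12H(T)\ge-\mathcal R(\varepsilon,\tau(\varepsilon))-o(1).$$
By lemma 2.1, replacing $f$ with $\sqrt{\rho_0}$ changes the inner product by at most $\delta$. We conclude by letting $\delta\to0$. ∎

## §4. Potentials with Laplacian bounded below

In this section (FFF) holds, so that $R_s(h)\le Ch$ for every optimal flow. Let $\mathcal K$ be the set of the finite measures on $\Sigma$ with absolutely continuous marginals. We call their densities $\rho_0$ and $\rho_T$, and we let $\mathcal K_b\subset\mathcal K$ be the subset where both are bounded. Dividing by $(1+\rho_0(x))(1+\rho_T(y))$, we see that each element of $\mathcal K$ is equivalent to one whose marginal densities are at most $1$.

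**Lemma 4.1.** *If $\sigma\in\mathcal K_b$, then $A^\varepsilon\sqrt{\rho_0}\to\sqrt{\rho_T}$ and $(A^\varepsilon)^*\sqrt{\rho_T}\to\sqrt{\rho_0}$ in $L^2$.*

**Proof.** By homogeneity, we may suppose that $\sigma$ is a probability measure. The continuous surjection $\mathcal M\to\Sigma$ has a Borel right inverse, so $\sigma$ lifts to $\mathcal M$ and defines an optimal flow.

Suppose that $H(r)$ and $H(t)$ are finite. Since $\|A^\varepsilon_{r,t}1\|\le1$, formula (1.6) gives $\int\log A^\varepsilon_{r,t}1\,d\mu_t\le\frac12H(t)$. Then (3.3) with $f=1$ yields
$$Ent(P_h\mu_c)\le H(r)+\frac12H(t)+C.$$
Letting $\varepsilon\to0$, we see that $H(c)$ is finite. By induction, $H$ is finite at all the dyadic multiples of $T$.

For fixed $\tau$, the sum in (3.4) tends to zero with $\varepsilon$, and the last term is at most $C\tau$. Hence $\mathcal R(\varepsilon,\tau(\varepsilon))\to0$ if $\tau(\varepsilon)\to0$ slowly enough. The lemma follows from (3.5) and (2.2). ∎

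For $\mathcal F=0$ the next statement is due to Rajala and Sturm ([20]). Here it follows from the linearity of $A^\varepsilon$.

**Lemma 4.2.** *For each $\sigma\in\mathcal K$ there are Borel maps $\Phi$ and $\Psi$ such that $x=\Phi(y)$ and $y=\Psi(x)$ for $\sigma$ a. e. $(x,y)$.*

**Proof.** We may suppose that $\sigma\in\mathcal K_b$. Let $\sigma_y$ be its disintegration with respect to the second marginal. Given a Borel set $V$, let $\theta(y)=\sigma_y(V)$. The restrictions of $\sigma$ to $V\times S$ and $V^c\times S$ have marginal densities
$$(1_V\rho_0,\ \theta\rho_T)\qquad\text{and}\qquad(1_{V^c}\rho_0,\ (1-\theta)\rho_T).$$
We apply lemma 4.1 to these two measures and to $\sigma$. Since $\sqrt{\rho_0}=\sqrt{1_V\rho_0}+\sqrt{1_{V^c}\rho_0}$, we get
$$\sqrt{\rho_T}=\big(\sqrt\theta+\sqrt{1-\theta}\big)\sqrt{\rho_T}.$$
Thus $\theta\in\{0,1\}$ a. e. on $\{\rho_T>0\}$. Letting $V$ range over a countable base, we see that $\sigma_y$ is a Dirac mass, which defines $\Phi$. The same argument with $(A^\varepsilon)^*$ gives $\Psi$. ∎

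**Proof of theorem 1. Step 1.** We construct $\Phi$ and $J$.

Take a sequence $\sigma_n\in\mathcal K$, with marginal densities at most $1$, along which $m(\rho_T>0)$ tends to its supremum over $\mathcal K$. Then $\bar\sigma=\sum2^{-n}\sigma_n$ belongs to $\mathcal K_b$ and attains the supremum. Let $\bar\rho_0,\bar\rho_T$ be its marginal densities, and let $\Phi,\Psi$ be its maps.

If $\sigma\in\mathcal K$, maximality implies that its second marginal is absolutely continuous with respect to $\bar\rho_Tm$. By lemma 4.2, $\sigma+\bar\sigma$ is concentrated on a graph over $y$. Therefore
$$\sigma\ll\bar\sigma\qquad\forall\sigma\in\mathcal K.\tag{4.1}$$
Let $S_T$ be the set of the points $y$ such that
$$\bar\rho_T(y)>0,\quad\bar\rho_0(\Phi(y))>0,\quad\Psi(\Phi(y))=y,\quad(\Phi(y),y)\in\Sigma,$$
and let $S_0=\Phi(S_T)$. These Borel sets coincide with $\{\bar\rho_T>0\}$ and $\{\bar\rho_0>0\}$ up to null sets. We set $J=\bar\rho_T/\bar\rho_0\circ\Phi$ on $S_T$ and $J=0$ elsewhere. Point 1) follows from (4.1) and the identity $\Phi_\sharp(\bar\rho_Tm)=\bar\rho_0m$.

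**Step 2.** We prove point 2) when $a$ vanishes outside $S_0$.

Let $\chi\ge0$ be bounded and Borel. Lemma 4.1, applied to $\chi^2(x)\bar\sigma$, shows that for $a=\chi\sqrt{\bar\rho_0}$
$$A^\varepsilon a\to(\chi\circ\Phi)\sqrt{\bar\rho_T}=\sqrt J\,a\circ\Phi\quad\text{in }L^2.$$
These functions $a$ span a dense subspace of $L^2(S_0)$. Since $A^\varepsilon$ is a contraction and $a\mapsto\sqrt J\,a\circ\Phi$ is an isometry on $L^2(S_0)$, the convergence extends to all of this space.

**Step 3.** We prove point 2) when $a$ vanishes on $S_0$; the general case follows by linearity.

We apply lemma 2.2 to $|a|$ and $b=1$. Any limit point $\sigma$ belongs to $\mathcal K$, and its first marginal gives no mass to $S_0$. By (4.1), $\sigma=0$. Hence
$$\int_S|A^\varepsilon a|\,dm\le\sigma^\varepsilon(S\times S)\to0.$$
Since $A^\varepsilon a$ is bounded in $L^2$, it tends to zero in $L^p$ for $p<2$.

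**Step 4.** We prove point 3).

We use (3.1) on $[0,T]$, with $f=e^{-g/\varepsilon}$ and $\gamma\in\mathcal M$ ending at $y$. By (FFF), (1.8) and $P_hg\le g+Ch$, we get $u^\varepsilon_T(y)\le u_T(y)+C\varepsilon$. In other words, $A^\varepsilon1\ge c>0$. By point 2), $A^\varepsilon1\to\sqrt J$ in $L^1$, so $\sqrt J\ge c$ a. e.

For $\xi,\eta\ge c$ and $p\ge1$ we have $|\log\xi-\log\eta|^p\le C_p|\xi-\eta|$. Thus $\log A^\varepsilon1\to\frac12\log J$ in $L^p$, which is the assertion. ∎

## §5. Lipschitz potentials

We drop (FFF). The two parts of (3.4) now compete: the sum is small when $\tau$ is large, and the integral is small when $\tau$ is small. The exponent $\frac13$ is the one at which both can still be controlled.

**Lemma 5.1.** *Let $\mu=\rho m$ be a probability measure, and let $\sqrt\rho$ be $\frac13$-Hölder with constant $\Lambda>0$. Then, for $h\le1$,*
$$Ent(\mu)-Ent(P_h\mu)\le C\Lambda^2h^{1/3}.$$

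**Proof.** Let $b=\sqrt\rho$, $L=\Lambda h^{-1/3}$ and $b_1(x)=\min_y[b(y)+Ld(x,y)]$. Then $b_1$ is nonnegative and $L$-Lipschitz, and $0\le b-b_1\le\Lambda h^{1/6}$.

We fix $x$ and set $\nu=p_h(x,\cdot)$ and $c_0=\int b_1d\nu$. Applying (1.4) to $b_1-c_0$ and then to its square, we get $\|b_1-c_0\|_{L^4(\nu)}\le CL\sqrt h$. Hence
$$\|b-c_0\|_{L^4(\nu)}\le\delta:=C\Lambda h^{1/6}.$$
For $c=c_0+\delta$, it follows that $\|b-c\|_{L^4(\nu)}\le2\delta$ and $\|b+c\|_{L^4(\nu)}\le4c$. The first two inequalities below come from $0\le\xi\log\xi-\xi+1\le(\xi-1)^2$; the last one is Cauchy-Schwarz.
$$\begin{aligned}P_h(\rho\log\rho)(x)-P_h\rho(x)\log P_h\rho(x)&\le\int_S\Big[\rho\log\frac\rho{c^2}-\rho+c^2\Big]d\nu\\&\le\frac1{c^2}\int_S(b-c)^2(b+c)^2d\nu\le64\delta^2.\end{aligned}$$
It remains to integrate in $x$. ∎

**Proof of theorem 2. Step 1.** We estimate $R_s$.

The densities $\rho_s$ are uniformly bounded, because their square roots are uniformly Hölder and have norm $1$. Thus (1.5) and lemma 5.1 give
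$$\int_0^h\mathcal E(P_r\rho_s,P_r\rho_s)dr\le Ch^{1/3}.$$
For $\delta>0$, we write $\mathcal F_s=P_\delta\mathcal F_s+G_s$. The spectral theorem gives $\|P_\delta\mathcal F_s-P_hP_\delta\mathcal F_s\|\le Ch/\delta$. For the other term, Cauchy-Schwarz and the last formula give
$$\int_S(G_s-P_hG_s)d\mu_s=\frac12\int_0^h\mathcal E(G_s,P_r\rho_s)dr\le C\,\mathcal E(G_s,G_s)^{1/2}h^{2/3}.$$
Therefore
$$\int_0^TR_s(h)ds\le C\frac h\delta+C\eta(\delta)h^{2/3},\qquad\eta(\delta):=\int_0^T\mathcal E(G_s,G_s)^{1/2}ds.\tag{5.1}$$
By (FF) and dominated convergence, $\eta(\delta)\to0$ as $\delta\to0$.

**Step 2.** We prove point 1).

We fix $M>1$ and, for small $\varepsilon$, choose $\tau=2^{-n}T$ in $[\frac M2\sqrt\varepsilon,M\sqrt\varepsilon]$. Lemma 5.1 and (5.1) yield
$$\mathcal R(\varepsilon,\tau)\le C\frac{(\varepsilon\tau)^{1/3}}\tau+C\frac\tau\delta+C\eta(\delta)\frac{(\varepsilon\tau)^{2/3}}\varepsilon\le CM^{-2/3}+C\frac\tau\delta+C\eta(\delta)M^{2/3}.$$
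We insert this in (3.5) and let first $\delta\to0$, then $M\to\infty$. We obtain $\liminf\langle A^\varepsilon\sqrt{\rho_0},\sqrt{\rho_T}\rangle\ge1$. By (2.2),
$$A^\varepsilon\sqrt{\rho_0}\to\sqrt{\rho_T}\quad\text{and}\quad(A^\varepsilon)^*\sqrt{\rho_T}\to\sqrt{\rho_0}\quad\text{in }L^2.\tag{5.2}$$

**Step 3.** We prove point 2).

We apply lemma 2.2 to $a=\sqrt{\rho_0}$ and $b=\sqrt{\rho_T}$. By (5.2), any limit point of $\sigma^\varepsilon$ has marginals $\mu_0$ and $\mu_T$. Since it is concentrated on $\Sigma$, it equals $(\Phi,id)_\sharp\mu_T$. Hence, for continuous $\chi$ and $\zeta$,
$$\langle A^\varepsilon(\chi\sqrt{\rho_0}),\zeta\sqrt{\rho_T}\rangle\to\int_S(\chi\circ\Phi)\,\zeta\,d\mu_T.$$
By lemma 2.1 and density, this extends to $\chi\in L^2(\mu_0)$ and $\zeta\in L^2(\mu_T)$.

Let $V=\{\rho_0>0\}$, and set $J=0$ where $\rho_T=0$. The choice $\chi=1_V/\sqrt{\rho_0}$, $\zeta=\chi\circ\Phi$ gives
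$$\langle A^\varepsilon1_V,\sqrt J\rangle\to m(V)=\|\sqrt J\|^2.$$
By (2.2), $A^\varepsilon1_V\to\sqrt J$ in $L^2$. On the other hand, (5.2) gives
$$\langle A^\varepsilon1_{V^c},\sqrt{\rho_T}\rangle\to\langle1_{V^c},\sqrt{\rho_0}\rangle=0,$$
so the nonnegative function $A^\varepsilon1_{V^c}$ tends to zero in $\mu_T$-measure. Thus $A^\varepsilon1\to\sqrt J$ in $\mu_T$-measure. Since $J>0$ $\mu_T$ a. e., we can take logarithms. ∎

## §6. The counterexample

We shall build a flow which compresses and releases the circle many times. Each cycle brings the minimisers back to their starting points, but at one value of the viscosity it dissipates part of the amplitude.

We fix a smooth, nonconstant, $1$-periodic function $\varphi$ which vanishes near the integers. The next lemma measures the loss in one cycle.

**Lemma 6.1.** *There is $c>0$, depending only on $\varphi$, with the following property. Let $0<\beta\le1$, let $\lambda$ be a positive integer, and let $Z$ be the map which sends $a(0,\cdot)$ to $a(1,\cdot)$ for the equation*
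$$\partial_\theta a=\frac12\partial_y^2a+\beta\varphi'(\theta)\Big(\sin y\;\partial_ya+\frac12\cos y\;a\Big),\qquad y\in\mathbf R/2\pi\lambda\mathbf Z.\tag{6.1}$$
*Then the $L^2$ operator norm satisfies $\|Z\|^2\le1-c\beta^2$.*

**Proof.** Given $f$, we set $\tilde f=\big(\sum_{j=1}^\lambda f(\cdot+2\pi j)^2\big)^{1/2}$. This function is $2\pi$-periodic, and it is the supremum of $\sum t_jf(\cdot+2\pi j)$ over the unit vectors $(t_j)$. Since $Z$ preserves order and commutes with translation by $2\pi$, we have $\widetilde{Zf}\le Z\tilde f$. Thus we may suppose that $\lambda=1$, $a\ge0$ and $\|a(0,\cdot)\|=1$.

The last term of (6.1) is skew-symmetric, so
$$1-\|a(1,\cdot)\|^2=\int_0^1\|\partial_ya\|^2d\theta=:D^2.$$
In particular, $\|a\|\ge1-D$ at all times. By Poincaré's inequality, the mean of $a$ is at least $1-D-\|\partial_ya\|$.

Let $q(\theta)=\langle a,\cos y\rangle$, so that $|q|\le\|\partial_ya\|$. Testing (6.1) with $\cos y$, we get $q'+\frac12q=\beta\varphi'X$, where
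$$X=\langle\partial_ya,\sin y\cos y\rangle+\frac12\langle a,\cos^2y\rangle\ge\frac{1-D}4-C\|\partial_ya\|.$$
We multiply by $\varphi'$ and integrate by parts in $\theta$:
$$CD\ge\int_0^1q\Big(\frac12\varphi'-\varphi''\Big)d\theta=\beta\int_0^1(\varphi')^2X\,d\theta\ge\beta\Big(\frac14\int_0^1(\varphi')^2d\theta-CD\Big).$$
Since $\beta\le1$, it follows that $D^2\ge c\beta^2$. ∎

**Proof of theorem 3. Step 1.** We define the potential.

Let $t_k=1-2^{-k}$ and $I_k=[t_{k-1},t_k]$. Let $n_k\ge2^{k^2}$ be an increasing sequence of integers, to be fixed in step 4. We set
$$\beta_k=\frac1{n_k},\qquad\omega_k=2^kk\,n_k^2,\qquad Q_k=\beta_k\omega_k^2=4^kk^2n_k^3.$$
We take $\lambda_k=Q_k$ in case (a) and $\lambda_k=Q_k^k$ in case (b). For $s\in I_k$, we define
$$u_s(x)=\frac{\beta_k\omega_k}{\lambda_k^2}\varphi'(\omega_ks)\cos(\lambda_kx),\qquad\mathcal F=-\partial_su-\frac12(\partial_xu)^2,$$
and we set $u_1=\mathcal F_1=0$. Since $\omega_ks$ is an integer at the endpoints of $I_k$, both functions vanish near these points and are smooth for $s<1$. On $I_k$ we have
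$$|\mathcal F|\le C\frac{Q_k}{\lambda_k^2},\qquad|\partial_s\mathcal F|\le C\frac{Q_k\omega_k}{\lambda_k^2},\qquad|\partial_x\mathcal F|\le C\frac{Q_k}{\lambda_k},\qquad|\partial_x^2\mathcal F|\le CQ_k.\tag{6.2}$$
The first two bounds tend to zero and the third is bounded, so (F) and (FF) hold. In case (b), the $C^\alpha$ seminorm of $\partial_x\mathcal F_s$ is at most $CQ_k\lambda_k^{\alpha-1}$, which is bounded in $k$ for each $\alpha<1$.

**Step 2.** We find the minimisers.

The function $u$ is $C^1$ on $[0,1]\times S$, and along any absolutely continuous curve
$$\frac12|\dot\gamma|^2-\mathcal F=\frac d{ds}u_s(\gamma_s)+\frac12|\dot\gamma-\partial_xu|^2.$$
Thus $u$ is the value function (2) for $g=0$, and $\mathcal M$ consists of the integral curves of $\partial_xu$.

On $I_k$ we use the variables $\theta=\omega_ks$ and $y=\lambda_kx$. The integral curves are then given by the flow of the field $-\sin y$ at time $r=\beta_k\varphi(\theta)$. Hence they are back at their starting points at each $t_k$, and at $s=1$ by continuity. The image of $m$ under this flow has density
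$$\rho_s(x)=\frac1{\cosh r-\sinh r\cos y}.$$
This is positive and tends uniformly to $1$ as $s\to1$, which proves point 1).

The $C^\alpha$ seminorm of $\sqrt{\rho_s}$ is at most $C\beta_k\lambda_k^\alpha$. In case (a) this equals $C(4^kk^2)^\alpha n_k^{3\alpha-1}$, which is bounded in $k$ for each $\alpha<\frac13$. Together with step 1, this proves point 3).

**Step 3.** We find the sequence along which the quotient diverges.

Let $\varepsilon_k=\omega_k/\lambda_k^2$, which tends to zero. If $w$ solves the equation in (1), then on $I_k$ the amplitude $a=e^{u/\varepsilon}w$ solves
$$\partial_sa+\partial_xu\,\partial_xa+\frac12a\,\partial_x^2u=\frac\varepsilon2\partial_x^2a.$$
For $\varepsilon=\varepsilon_k$, in the variables $(\theta,y)$, this is (6.1) with $\beta=\beta_k$ and $\lambda=\lambda_k$. The interval $I_k$ contains $kn_k^2$ periods. Using lemma 6.1 on $I_k$ and lemma 2.1 outside it, we get
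$$\|A^{\varepsilon_k}1\|^2\le(1-cn_k^{-2})^{kn_k^2}\le e^{-ck}.$$
Thus $(u_1^{\varepsilon_k}-u_1)/\varepsilon_k=-\log A^{\varepsilon_k}1$ tends to $+\infty$ in measure.

**Step 4.** We choose the $n_k$ and find the other sequence.

Suppose that $n_1,\dots,n_k$ are fixed. On $[0,t_k]$ the potential is smooth and $\Phi=id$, so theorem 1 gives $\varepsilon_k'\le1/k$ such that
$$\|A^{\varepsilon'_k}_{0,t_k}1-1\|\le\frac1k.$$
We then choose $n_{k+1}\ge k/\varepsilon_k'$. By (6.2), $|\mathcal F|\le C/n_{k+1}\le C\varepsilon'_k/k$ on $[t_k,1]$, whatever the later choices are. Since $u_{t_k}=u_1=0$, formula (2.1) gives
$$e^{-C/k}\le A^{\varepsilon_k'}_{t_k,1}1\le e^{C/k}.$$
The last two formulas and lemma 2.1 imply that $A^{\varepsilon'_k}1\to1$ in $L^2$. This completes the proof of point 2). ∎

## §7. Imaginary viscosity

Bounded holomorphic functions of the inverse time were used by Coulhon and Sikora ([10]) to obtain heat kernel bounds from Davies-Gaffney estimates. We use one to carry a limit from the real axis to the imaginary axis. The argument rests only on lemma 2.1.

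**Proof of theorem 4.** For $\operatorname{Re}z\ge0$ and $z\ne0$, we set
$$U(z)=\|a\|^2-\operatorname{Re}\langle A^{1/z}a,b\rangle.$$
By section 2, $U$ is continuous, harmonic in the open half plane, and $0\le U\le2\|a\|^2$. Since $a$ and $b$ are real, $U(\bar z)=U(z)$. By (2.2), $A^\varepsilon a\to b$ as $\varepsilon\searrow0$ if and only if $U(R)\to0$ as $R\to+\infty$.

For $\varepsilon=i\hbar$, the equation in (1) is the Schrödinger equation of the statement, and $A^{i\hbar}a=e^{-iu_T/\hbar}\psi^\hbar_T$. Since $A^{i\hbar}$ is an isometry,
$$\big\|\psi_T^{1/k}-be^{iku_T}\big\|^2=2U(ik).$$
Thus (4) says that $\bar U(R):=\frac1R\int_0^RU(ik)dk$ tends to zero.

Being bounded, $U$ is the Poisson integral of its boundary values:
$$U(R)=\frac2\pi\int_0^{+\infty}\frac R{R^2+k^2}\,U(ik)\,dk.$$
We restrict this integral to $[0,R]$ for a lower bound, and split it at $MR$ for an upper bound. For every $M>1$, we get
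$$\frac1\pi\bar U(R)\le U(R)\le\frac{2M}\pi\bar U(MR)+\frac{4\|a\|^2}{\pi M}.$$
Hence $U(R)\to0$ if and only if $\bar U(R)\to0$. The last assertions follow from point 2) of theorem 1 and point 1) of theorem 2. ∎
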